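# Selection without Estimation in High-dimensional Subgroup Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* In subgroup regression, the association between a response and $p$ primary predictors varies with $q$ auxiliary predictors, through a coefficient matrix with few nonzero rows and columns. We show that these rows and columns can be selected long before the matrix can be estimated. Suppose that $g$ rows and $g$ columns are active, that each carries a share of order $1/g$ of the response variance, and that $g$ exceeds a fixed power of $\log(pq)$. If the two predictor vectors are independent and sub-Gaussian, with unknown well-conditioned second moments, then order $g^{3/2}\sqrt{\log(pq)}$ subjects suffice for exact selection, although there are $g^2$ coefficients. For standard Gaussian predictors and Gaussian errors, under balance and growth conditions on the sparsities and dimensions, we find the minimax selection boundary with exact constants. For selection with a vanishing fraction of errors, it contains two hyperbolic arcs along which row signal substitutes for column signal. Exact selection adds two one-way conditions. Our selectors use exhaustive search, and we give low-degree evidence of a computational barrier.

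*Key words and phrases:* Bilinear regression; Group Lasso; Minimax threshold; Subgroup analysis; Variable selection.

## 1. Introduction

When a regression relation differs across subjects, two questions come before any estimate of its coefficients. One is which predictors are associated with the response. The other is which characteristics of the subjects change that association. Both answers are lists of variables, and such lists can be far shorter than the list of coefficients.

Our starting point is the model $Y=X^\top\Theta_0Z+\epsilon$ of Jiang et al. (2025). In their study of adolescent cognition, $X$ records brain activity and $Z$ records psychological and demographic variables. They penalize the rows and columns of $\Theta_0$ in order to select both kinds of predictors at once. Their theory covers the estimation of $\Theta_0$ and of cluster centers, but not selection. It also requires at least as many subjects as nonzero coefficients, a number that can be as large as the product of the two list lengths.

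Three lines of research bear on this problem. The first studies support recovery and group sparsity in regression, with more observations than active coefficients (Wainwright, 2009; Lounici et al., 2011). The second shows that a vector can be detected before it can be estimated. Comminges and Dalalyan (2012) and Butucea et al. (2023) used this fact for selection. In particular, the latter obtained the squared signal level $\sqrt{g\log p}+\log p$ for $p$ disjoint groups of size $g$ in a Gaussian sequence model. Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018) used it to estimate explained variance. The third line, and the closest, locates a submatrix in a directly observed noisy matrix. Butucea et al. (2015) found sharp conditions when every active entry has an elevated mean. Hajek et al. (2017) treated identically distributed active entries.

In this article, we solve the simultaneous selection problem when only the norms of the active rows and columns are bounded below. For independent sub-Gaussian predictor vectors, under sparse eigenvalue and sample size conditions, Theorem 1 gives a signal level sufficient for exact selection. It is optimal in order when the two sides have comparable sparsity and log-dimension. For the standard Gaussian model, under further growth conditions, Theorem 2 gives the boundary with exact constants.

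For example, let $p=q$, let $\log^5p\ll g\le p^{1-c}$, and let each of at most $g$ active rows and $g$ active columns explain a fraction at least $h/g$ of the variance, for fixed $h<1$. The critical sample size for exact selection in the Gaussian model is then
$$
n^*=\frac{2g^{3/2}}{h}\max\Big\{\sqrt{2\log(p/g)},\ \sqrt{\log p}+\sqrt{\log g}\Big\}.\tag{1.1}
$$
At this sample size, no estimator of $\Theta_0$ asymptotically improves on zero in worst-case relative error, even if it is told the support.

These results differ from earlier ones in three ways. First, the design restricted to the true support may have a null space of almost full dimension, so least squares cannot reduce the problem to a sequence model. Second, the groups overlap, and the coordinates relevant to a row are themselves unknown. Finally, the signal may be arranged arbitrarily within the active block. When the row and column signals are equal, our conditions have the form found by Butucea et al. (2015) and Hajek et al. (2017). Otherwise an inhomogeneous least favorable prior produces a boundary that, to our knowledge, is new.

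Section 2 formulates the problem. Section 3 constructs the selectors, and Section 4 states their guarantees and the matching lower bounds. Section 5 discusses what remains open. All proofs are in the Supplementary Appendix.

## 2. Model and Penalized Formulation

### 2.1 Model

We observe $n$ independent copies of $(X,Y,Z)$, where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $p,q\ge2$, and
$$
Y=X^\top\Theta_0Z+\epsilon.\tag{2.1}
$$
Let $S_0$ and $T_0$ index the nonzero rows and columns of $\Theta_0$. Given $g_r\le p$, $g_c\le q$ and $a,b>0$, let $\mathcal P$ be the class of models with $0<\mathbb EY^2\le1$ and
$$
|S_0|\le g_r,\quad |T_0|\le g_c,\quad \min_{j\in S_0}\|\Theta_{0,j\cdot}\|\ge a,\quad \min_{k\in T_0}\|\Theta_{0,\cdot k}\|\ge b.
$$
Here $\|\cdot\|$ is the Euclidean norm. The bound on $\mathbb EY^2$ only fixes the scale. There is no condition on individual entries, signs or rank.

The loss of a selector $(\widehat S,\widehat T)$ is
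$$
\ell=|\widehat S\triangle S_0|/g_r+|\widehat T\triangle T_0|/g_c .
$$
Throughout, we write
$$
g=\max(g_r,g_c),\quad N=g_rg_c,\quad L=\log(npq),\quad h=\max(g_ra^2,g_cb^2).
$$
The positive constants $c$ and $C$ may change from line to line. The *Gaussian model* is (2.1) with independent $X\sim N(0,I_p)$, $Z\sim N(0,I_q)$ and $\epsilon\sim N(0,\sigma^2)$, where $\sigma$ is unknown.

### 2.2 Penalized optimization

Jiang et al. (2025) minimize
$$
\frac1{2n}\sum_{i=1}^n(Y_i-X_i^\top\Theta Z_i)^2+\lambda_r\sqrt q\sum_{j=1}^p\|\Theta_{j\cdot}\|+\lambda_c\sqrt p\sum_{k=2}^q\|\Theta_{\cdot k}\|,\tag{2.2}
$$
subject to two norm bounds that they take very large in practice. Without those bounds, (2.2) cannot select a small heterogeneous model in high dimensions.

**Proposition 1.** *Suppose the predictors are standard Gaussian and $\min(p,q)\ge CnL$ for a large enough $C$. With probability tending to one, the following holds for all responses and all $\lambda_r,\lambda_c>0$. Any minimizer of (2.2) with a nonzero entry outside its first column has at least $c\min(p,q)/L^2$ nonzero rows, or at least that many nonzero columns.*

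This parallels the limits on sums of norms found by Oymak et al. (2015). We therefore work with estimates of explained variance.

## 3. Selection

### 3.1 Unknown design moments

Let $\Sigma_X=\mathbb EXX^\top$ and $\Sigma_Z=\mathbb EZZ^\top$. Split the subjects into three equal parts, discarding at most two. From the first part compute the sample second moments $\widehat\Sigma_X$ and $\widehat\Sigma_Z$. Let $\bar Y$ be $Y$ clipped at $\pm C_0\log n$, and let $\widehat\Gamma_1,\widehat\Gamma_2$ be the averages of $\bar YXZ^\top$ over the other two parts. Define
$$
\widehat V(S,T)=\operatorname{tr}\big(\widehat\Gamma_{1,ST}^\top\,\widehat\Sigma_{X,S}^{-1}\,\widehat\Gamma_{2,ST}\,\widehat\Sigma_{Z,T}^{-1}\big),
$$
where subscripts denote submatrices. Set $\widehat V=0$ if a set is empty, and $\widehat V=-\infty$ if an inverse does not exist. Our first selector maximizes
$$
\widehat V(S,T)-\lambda(|S|+|T|)\quad\text{over }|S|\le g_r,\ |T|\le g_c.\tag{3.1}
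$$
Only matrices of order at most $g$ are inverted, so the criterion remains usable when $n\ll N$.

### 3.2 Algorithm for the Gaussian model

To attain exact constants, we test sets of rows and columns jointly. Put
$$
H_r=g_r\log(p/g_r),\qquad H_c=g_c\log(q/g_c),
$$
and fix a small $\eta>0$.

Step 1: Compute
$$
W=\frac{\sum_iY_iX_iZ_i^\top}{(\sum_iY_i^2)^{1/2}},\qquad A(J,K)=\sum_{j\in J,\,k\in K}(W_{jk}^2-1).
$$

Step 2: For a candidate $(S,T)$ with $|S|\le g_r$ and $|T|\le g_c$, and for $J\subseteq S$ and $K\subseteq T$, let $\alpha=|J|/g_r$ and $\beta=|K|/g_c$. Measure the evidence for $(J,K)$ by
$$
M(J,K)=\max_{\substack{0\le x\le\sqrt{H_r}\\0\le y\le\sqrt{H_c}}}\Big\{\frac{xA(J,T)+yA(S,K)}{\sqrt N}-\alpha x^2-\beta y^2-2\alpha\beta xy\Big\}.\tag{3.2}
$$

Step 3: Call $(S,T)$ *admissible* if $M(J,K)\ge(1+\eta)(\alpha H_r+\beta H_c)$ whenever $\alpha+\beta\ge\eta^4$. Call it *strictly admissible* if also, for all $j\in S$ and $k\in T$,
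$$
A(\{j\},T)\ge2(1+\eta)\sqrt{g_c\log p},\qquad A(S,\{k\})\ge2(1+\eta)\sqrt{g_r\log q}.
$$

Step 4: Return an admissible pair that maximizes $|S|/g_r+|T|/g_c$. The *strict* version maximizes over strictly admissible pairs.

The empty pair is always admissible. The algorithm does not use $a$, $b$ or $\sigma$.

## 4. Asymptotic Theory

### 4.1 Selection consistency

For a fixed $\kappa\ge2$, we use the following conditions.

(A1) The vectors $X$ and $Z$ are independent, and $\mathbb E(\epsilon\mid X,Z)=0$. The error and every unit linear combination of $X$ or of $Z$ have sub-Gaussian norm at most $\kappa$.

(A2) All principal submatrices of $\Sigma_X$ and $\Sigma_Z$ of order at most $2g$ have eigenvalues at least $1/\kappa$.

(A3) $n\ge C(g^{3/2}+gL\log^2n)$ for a large enough $C=C(\kappa)$.

Condition (A1) keeps the independence of $X$ and $Z$ assumed by Jiang et al. (2025), and it allows intercepts and heteroskedastic errors. Condition (A2) concerns the population, and involves no irrepresentability assumption. When $g\ge L^5$ and $ga^2\le1$, the signal condition below implies (A3), up to constants.

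**Theorem 1.** *Let $\psi=(\sqrt{gL}+L)/n$.*

*(a) Suppose (A1)–(A3) hold. There are constants $C_0,C_1,C_2$, depending only on $\kappa$, such that if $\min(a^2,b^2)\ge C_2\psi$, then (3.1) with $\lambda=C_1\psi$ satisfies $\Pr(\ell=0)\ge1-Ce^{-L}$ throughout $\mathcal P$.*

*(b) In the Gaussian model, suppose that $g_r\ge2$, $h\le1/2$, $n\ge gL$ and $p$ is large. If $na^2\le c(\sqrt{g_c\log p}+\log p)$, then every selector has $\sup_{\mathcal P}\Pr(\ell>0)\ge1/2$. The same holds with rows and columns exchanged.*

The two bounds agree in order when $g_r\asymp g_c$ and $\log p\asymp\log q\asymp L$. In that case, ignorance of the design moments costs at most a constant factor.

### 4.2 Sharp selection boundary

We now let $n\to\infty$, and allow all other parameters to depend on $n$.

(B1) The Gaussian model holds.

(B2) $g_r\asymp g_c$, $\ \log(p/g_r)\asymp\log(q/g_c)\asymp L$, and $g\ge L^5$.

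(B3) $\limsup h<1$ and $\min(h,\,nL/g^2)\to0$.

Condition (B2) permits polynomial and much faster growth of the dimensions. The first part of (B3) ensures that $\mathcal P$ contains models of full support size. The second part is used only for the lower bounds. It holds automatically when $a^2$ and $b^2$ are both $O(\psi)$.

Define the normalized signals
$$
u=\frac{ng_ra^2}{2\sqrt N},\qquad v=\frac{ng_cb^2}{2\sqrt N}.
$$
Let $\mathcal D$ be the set of positive pairs $(u,v)$ satisfying at least one of
$$
v^2\ge H_c+\big(\sqrt{H_r}+v-u\big)_+^2,\qquad u^2\ge H_r+\big(\sqrt{H_c}+u-v\big)_+^2.\tag{4.1}
$$
Let $\mathcal D_0$ consist of the pairs in $\mathcal D$ that also satisfy both of
$$
u\ge\sqrt{g_r\log p}+\sqrt{g_r\log g_r},\qquad v\ge\sqrt{g_c\log q}+\sqrt{g_c\log g_c}.\tag{4.2}
$$

**Theorem 2.** *Suppose (B1)–(B3) hold. Fix $\gamma>0$, and then a small enough $\eta>0$.*

*(a) If $(u,v)/(1+\gamma)\in\mathcal D$ for all $n$, the algorithm of Section 3.2 satisfies $\inf_{\mathcal P}\Pr(\ell\le2\eta^4)\to1$. If $(1+\gamma)(u,v)\notin\mathcal D$ for all $n$, there is $\delta>0$ such that every selector satisfies $\inf_{\mathcal P}\Pr(\ell\le\delta)\to0$.*

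*(b) If $(u,v)/(1+\gamma)\in\mathcal D_0$ for all $n$, the strict algorithm satisfies $\inf_{\mathcal P}\Pr(\ell=0)\to1$. If $(1+\gamma)(u,v)\notin\mathcal D_0$ for all $n$, every selector satisfies $\inf_{\mathcal P}\Pr(\ell=0)\to0$.*

Letting $\eta$ decrease slowly in (a) gives a vanishing fraction of errors. To read the boundary of $\mathcal D$, take $H_r=H_c=H$. It is necessary that $u,v\ge\sqrt H$, but equal signals must reach $\sqrt{2H}$. As $u$ rises from $\sqrt{2H}$ to $2\sqrt H$, the required $v$ falls along a hyperbola to $\sqrt H$, where it then stays. Stronger primary predictors thus make the variables that define the subgroups easier to find.

**Corollary 1.** *In the Gaussian model, let $p=q\to\infty$, $g_r=g_c=g$ with $\log^5p\ll g\le p^{1-c}$, and $a^2=b^2=h/g$ with $h\in(0,1)$ fixed. Define $n^*$ by (1.1), and fix $\gamma\in(0,1)$. The minimax probability of exact selection tends to one if $n\ge(1+\gamma)n^*$, and to zero if $n\le(1-\gamma)n^*$. Moreover, $n^*=o(g^2)$, and whenever $n=o(g^2)$, every estimator satisfies*
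$$
\inf_{\mathcal P}\Pr\big\{\|\widehat\Theta-\Theta_0\|_F\le(1-\gamma)\|\Theta_0\|_F\big\}\to0,
$$
*even if it is given $(S_0,T_0)$.*

The two terms in (1.1) cross at $g=p^{1/9}$, as in the Gaussian submatrix problem of Hajek et al. (2017).

### 4.3 Computation

Both selectors search over supports. A standard low-degree calculation, of the kind surveyed by Kunisky et al. (2022), suggests that polynomial time does not suffice.

Let $p=q\ge g^2$. Under $P$, take the Gaussian model with $\sigma^2=1-h>0$ and $\Theta_0=\sqrt h\,st^\top$. Here $s$ and $t$ are independent and uniform among vectors with $g$ nonzero entries $\pm g^{-1/2}$. Under $Q$, the responses have the same law but are independent of the predictors.

**Proposition 2.** *Suppose $nD^2=o(g^2)$. Let $f\in L^2(Q)$ be a polynomial of degree at most $D$ in the predictors, with coefficients depending arbitrarily on the responses. Then $|\mathbb E_Pf-\mathbb E_Qf|=o(1)\operatorname{sd}_Q(f)$, uniformly in $f$.*

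At $n\asymp n^*$, this covers all degrees $o\{(g/\log p)^{1/4}\}$. It is evidence of hardness, and not a lower bound for all efficient algorithms.

## 5. Discussion

The variables that drive an association, and those that make it heterogeneous, can be identified in samples that reveal almost nothing about the coefficients. For standard Gaussian designs under (B2) and (B3), we have located exactly where this becomes possible.

Several questions remain. Our exact constants do not cover correlated predictors or very unequal sparsities. The proof of Theorem 1 uses the independence of $X$ and $Z$ to factor the second moments of the interactions, and we do not know the threshold without it. It would also be useful to find additional structure under which an efficient method approaches (1.1).

## Supplementary Appendix

### S1. A moment inequality

**Lemma S1.** *Let $t\ge2$. If a random vector $\xi\in\mathbb R^m$ satisfies $\|e^\top\xi\|_{L^t}\le\rho\sqrt t$ for all unit vectors $e$, then $\big\|\|\xi\|\big\|_{L^t}\le C\rho(\sqrt m+\sqrt t)$.*

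*Proof.* For an independent $G\sim N(0,I_m)$, conditioning on $\xi$ and on $G$ in turn gives
$$
\|G_1\|_{L^t}\big\|\|\xi\|\big\|_{L^t}=\|G^\top\xi\|_{L^t}\le\rho\sqrt t\,\big\|\|G\|\big\|_{L^t}.
$$
Now use $\|G_1\|_{L^t}\ge c\sqrt t$ and $\big\|\|G\|\big\|_{L^t}\le C(\sqrt m+\sqrt t)$. ∎

We use Bernstein's inequality, Gaussian singular value bounds and sub-Gaussian covariance bounds as given in Vershynin (2018).

### S2. Proof of Theorem 1

**Part (a).** Write $\Sigma=\Sigma_X$ and $\Gamma=\mathbb E(YXZ^\top)=\Sigma\Theta_0\Sigma_Z$. By (A1) and (A2), $\|\Theta_0\|_F\le\kappa$. Conditioning on $Z$ gives $\|X^\top BZ\|_{L^k}\le Ck\|B\|_F$ for every fixed $B$. Hence $Y$ is sub-exponential, and $\|Y-\bar Y\|_{L^2}\le1/n$ for large $C_0$. For $k\ge2$, Cauchy–Schwarz gives
$$
\mathbb E|\bar YX^\top BZ|^k\le C(C_0\log n)^{k-2}(Ck\|B\|_F)^k.
$$
By Bernstein's inequality and (A3), the errors $E_i=\widehat\Gamma_i-\Gamma$ therefore satisfy
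$$
\|\langle E_i,B\rangle\|_{L^t}\le C\|B\|_F\sqrt{t/n},\qquad 2\le t\le12gL.\tag{S1}
$$
For a fixed set $R$ with $|R|\le2g$, with probability at least $1-2e^{-t}$,
$$
\|\widehat\Sigma_R-\Sigma_R\|_{\rm op}\le C\sqrt{(g+t)/n}.\tag{S2}
$$
By a union bound, outside an event of probability $Ce^{-L}$, all such blocks of $\widehat\Sigma_X$ and $\widehat\Sigma_Z$ have eigenvalues in $[c,C]$. We assume this from now on.

Fix a candidate $(S,T)$ with $d_+$ false and $d_-$ missed indices, counting rows and columns together. Let $d=d_++d_-\ge1$, $t=3dL$, $\bar S=S\cup S_0$ and $\bar T=T\cup T_0$. Let $P_S$ and $Q_T$ be $\widehat\Sigma_{X,S}^{-1}$ and $\widehat\Sigma_{Z,T}^{-1}$, padded with zeros. For $(S',T')$ equal to either $(S,T)$ or $(S_0,T_0)$, define
$$
\mathcal AB=P_{\bar S}BQ_{\bar T}-P_{S'}BQ_{T'},
$$
$$
\mathcal A_rB=(P_{\bar S}-P_{S'})BQ_{\bar T},\qquad \mathcal A_cB=P_{\bar S}B(Q_{\bar T}-Q_{T'}).
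$$
These operators are positive semidefinite with bounded norms. They satisfy $\mathcal A_r,\mathcal A_c\preceq\mathcal A\preceq\mathcal A_r+\mathcal A_c$, and $\operatorname{rank}\mathcal A\le2gd$. Also,
$$
\widehat V(\bar S,\bar T)-\widehat V(S',T')=\langle\widehat\Gamma_1,\mathcal A\widehat\Gamma_2\rangle.
$$

Put $s^2=\langle\Gamma,\mathcal A\Gamma\rangle$, and condition on the first part of the sample. Apply (S1) to $\langle E_i,\mathcal A\Gamma\rangle$. For $\langle E_1,\mathcal AE_2\rangle$, apply (S1) given $E_2$, and then Lemma S1 to $\mathcal AE_2$. With probability at least $1-Ce^{-t}$,
$$
|\langle\widehat\Gamma_1,\mathcal A\widehat\Gamma_2\rangle-s^2|\le Cs\sqrt{t/n}+C\sqrt{t(gd+t)}/n\le s^2/2+Cd\psi.\tag{S3}
$$

To evaluate $s^2$, let $J=\bar S\setminus S'$ and $U=\Sigma_{JS'}\Sigma_{S'}^{-1}$, with sample version $\widehat U$. Let $\Sigma_{J|S'}$ be the Schur complement, and put $F=(\Sigma\Theta_0)_{S'\cdot}$. The block inverse formula gives
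$$
\langle\Gamma,\mathcal A_r\Gamma\rangle\asymp\|\Sigma_{J|S'}\Theta_{0,J\cdot}-(\widehat U-U)F\|_F^2.
$$
We have $\widehat U-U=\Delta\widehat\Sigma_{S'}^{-1}$, where $\Delta$ is the average of the centered matrices $(X_J-UX_{S'})X_{S'}^\top$. Apply Lemma S1 to each column of $\Delta\Sigma_{S'}^{-1}F$, and add the squared norms by Minkowski's inequality. Use (S2) for the remainder. With probability at least $1-Ce^{-t}$,
$$
\|\Delta\Sigma_{S'}^{-1}F\|_F^2\le Ct/n,\qquad \|\Delta(\widehat\Sigma_{S'}^{-1}-\Sigma_{S'}^{-1})F\|_F^2\le C(g+t)^2/n^2.
$$
Both bounds are at most $Cd\psi$, because $t\le n$ and $n\ge g^{3/2}$. The same argument applies to $\mathcal A_c$.

For $(S',T')=(S_0,T_0)$, the omitted rows and columns of $\Theta_0$ vanish, so $s^2\le Cd\psi$. For $(S',T')=(S,T)$, we get $s^2\ge cd_-\min(a^2,b^2)-Cd\psi$. By (S3), the criterion at $(S,T)$ minus its value at the truth is at most
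$$
Cd\psi-cd_-\min(a^2,b^2)-C_1\psi(d_+-d_-).
$$
This is negative if $C_1>C$ and $cC_2>C+C_1$. There are at most $e^{dL}$ candidates at distance $d$, so a union bound finishes the proof.

**Part (b).** Let the first row have $g_c$ entries equal to $\sqrt{h/g_c}$. On the same columns, place a second row $\theta\sim N(0,100a^2I/g_c)$ at a uniform position in $\{2,\ldots,p\}$. Take $\sigma^2=1/4$. The assumptions give $a^2\le2c$. For small $c$, we thus have $a^2\le\|\theta\|^2\le1/4$ with probability at least $0.8$, and on this event the model lies in $\mathcal P$.

Subtract the known contribution of the first row. Given the design and the position, the response vector is $N(0,\sigma^2I+F)$, where
$$
\mathbb E\operatorname{tr}F=100na^2,\qquad \mathbb E\|F-100a^2I\|_F^2\le Ca^4(n^2/g_c+n).
$$
Compare this law with $N(0,\sigma^2I)$ and with $N\{0,(\sigma^2+100a^2)I\}$. The information about the position is then at most $C\min(na^2,n^2a^4/g_c)\le(\log p)/8$. Fano's inequality bounds the average success probability by $1/4$. The worst error probability over $\mathcal P$ is therefore at least $0.75-0.2$. ∎

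### S3. Gaussian estimates

In this section, (B1) and (B2) hold and $n\ge cg^{3/2}L^{1/2}$, so that $n\ge cL^8$.

Let $f$ be a polynomial of degree at most six in the Gaussian variables of one subject, and let $t=10L$. Hypercontractivity gives $\|f\|_{L^t}\le t^3\|f\|_{L^2}$. Rosenthal's inequality (Pinelis, 1994) bounds $\|\sum_i(f_i-\mathbb Ef)\|_{L^t}$ by $C(\sqrt{tn}\|f\|_{L^2}+tn^{1/t}\|f\|_{L^t})$. Hence
$$
\Big\|n^{-1/2}\sum_i(f_i-\mathbb Ef)\Big\|_{L^t}\le C\sqrt L\,\|f\|_{L^2}.\tag{S4}
$$
By Markov's inequality, the corresponding deviation bound fails with probability at most $e^{-10L}$. It can therefore be used for $O(e^{3L})$ polynomials at once.

Put $\zeta=1+g\sqrt{L/n}$, so that $\zeta=o(\sqrt{g/L})$. Call a covariance matrix $\Omega$ of order at most $g$ *regular* if
$$
\|\Omega-I\|_F+\sum_k|\Omega_{kk}-1|\le C\zeta.
$$
We verify regularity by applying (S4) entrywise, together with the identity
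$$
\mathbb E(Y^2ZZ^\top)=(\mathbb EY^2)I+2\Theta_0^\top\Theta_0.\tag{S5}
$$

**Lemma S2.** *Let $G\sim N(0,\Omega)$ with $\Omega$ regular. Uniformly over weights with $\max_k|w_k|=O(\sqrt{L/g})$,*
$$
\log\mathbb E\exp\Big\{\sum_kw_k(G_k^2-1)\Big\}=\sum_kw_k^2+o(L).
$$
*If $\Omega$ has order $g_c$ and $\log m=O(L)$, the largest and smallest of $m$ independent copies of $\|G\|^2$ equal $g_c\pm2\sqrt{g_c\log m}+o_P(\sqrt{gL})$.*

*Proof.* Let $D=\operatorname{diag}(w)$. The left side is $-\operatorname{tr}D-\frac12\log\det(I-2D\Omega)$. The eigenvalues of $D\Omega$ are real and $o(1)$, so it equals
$$
\operatorname{tr}D(\Omega-I)+\{1+o(1)\}\operatorname{tr}(D\Omega)^2.
$$
Regularity makes both $\operatorname{tr}D(\Omega-I)$ and $\|D(\Omega-I)\|_F$ tend to zero, and $\|D\|_F^2=O(L)$. This proves the first claim.

By the Gärtner–Ellis theorem, $(\|G\|^2-g_c)/\sqrt{g_cL}$ then has upper and lower tails $\exp\{-Lz^2/4+o(L)\}$ at each fixed $z>0$. The second claim follows by independence. ∎

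**Lemma S3.** *Let $Y=Y'+X_j\theta^\top Z_T$, where $|T|\le g$ and $n\|\theta\|^2\ge c\sqrt{gL}$. Suppose $Y'$ is a Gaussian polynomial of degree at most two that does not involve $X_j$, with $\mathbb EY'^2\le1$. Put $G=n^{-1/2}\sum_iY_i'X_{ij}Z_{iT}$. With probability at least $1-Ce^{-10L}$,*
$$
\Big\|n^{-1/2}\sum_iY_iX_{ij}Z_{iT}\Big\|^2=\|G\|^2+\{1+o(1)\}n\|\theta\|^2.
$$

*Proof.* The vector on the left is $G+\sqrt n\,\theta+\Delta$, where $\Delta=n^{-1/2}\sum_i(X_{ij}^2Z_{iT}Z_{iT}^\top\theta-\theta)$. By (S4) and Lemma S1,
$$
\|G\|\le C\sqrt g,\qquad\|\Delta\|\le C\sqrt g\,\|\theta\|,\qquad|\theta^\top G|\le C\sqrt L\,\|\theta\|.
$$
Expand the square. Relative to $n\|\theta\|^2$, the remaining terms are of order
$$
\sqrt{g/n}+\sqrt{L/(n\|\theta\|^2)}+g/(n\|\theta\|).
$$
Each tends to zero, the last because $n^2\|\theta\|^2\ge cg^2L$. ∎

### S4. Sufficiency in Theorem 2

The algorithm is scale invariant, and rescaling to $\mathbb EY^2=1$ can only increase the signals, so we assume $\mathbb EY^2=1$. Every point of $\mathcal D$ has $u\ge\sqrt{H_r}$ and $v\ge\sqrt{H_c}$. Thus $na^2,nb^2\ge c\sqrt{gL}$. Since $h\le1$, also $n\ge cg^{3/2}L^{1/2}$, and Section S3 applies. All bounds below are uniform over $\mathcal P$.

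**Inactive entries.** Let $\mathcal E$ be the event that all principal blocks of order at most $g$ of $\sum_iY_i^2Z_iZ_i^\top/\sum_iY_i^2$ are regular, and that the $S_0$ block of the analogous matrix for $X$ is regular. By (S4) and (S5), $\Pr(\mathcal E)\to1$.

Fix sets $S,T$ of size at most $g$, and put $J=S\setminus S_0$ and $K=T\setminus T_0$. For weights $w_{jk}=O(\sqrt{L/g})$ supported on $(J\times T)\cup(S\times K)$, we claim that
$$
\mathbb E\Big[1_{\mathcal E}\exp\Big\{\sum w_{jk}(W_{jk}^2-1)\Big\}\Big]\le\exp\Big\{\sum w_{jk}^2+o(L)(|J|+|K|)\Big\}.\tag{S6}
$$
Given the responses, $Z$ and $X_{S_0}$, the rows of $W_{JT}$ are independent centered Gaussian vectors. Integrate them out by Lemma S2, and drop the part of $\mathcal E$ that concerns $Z$. Given the responses and $X_{S_0}$, the columns of $W_{S\cap S_0,K}$ are again independent centered Gaussian vectors. A second use of Lemma S2 gives (S6).

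**Active rows.** For $j\in S_0$, apply Lemma S3 with $T=T_0$ and with $\theta$ the $j$th row of $\Theta_0$. Given $(Y',Z)$, we have $G\sim N(0,\Omega_j)$. By (S4), and (S5) applied to $Y'$,
$$
\operatorname{tr}\Omega_j\ge|T_0|-g\|\theta\|^2-C\zeta,\qquad\|\Omega_j\|_F\le\sqrt{g_c}+C\zeta.
$$
Define $\xi_j=(\operatorname{tr}\Omega_j-\|G\|^2)_+/(2\|\Omega_j\|_F)$, with $0/0=0$. The lower tail bound of Laurent and Massart (2000, Lemma 1) says that $\Pr(\xi_j>z)\le e^{-z^2}$. Since $n^{-1}\sum_iY_i^2=1+O(\sqrt{L/n})$, with probability tending to one, all $j\in S_0$ satisfy
$$
A(\{j\},T_0)\ge\{1-o(1)\}na^2-\{2+o(1)\}\sqrt{g_c}\,\xi_j.
$$
Now $\sum_j\xi_j=O_P(g)$ and $\max_j\xi_j\le\sqrt{\log g_r}+O_P(1)$. Hence, simultaneously for all $J\subseteq S_0$ and $j\in S_0$,
$$
A(J,T_0)/\sqrt N\ge\{2-o(1)\}\alpha u-o_P(\sqrt{gL}),\tag{S7}
$$
$$
A(\{j\},T_0)\ge\{1-o(1)\}na^2-2\sqrt{g_c\log g_r}-o_P(\sqrt{gL}).\tag{S8}
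$$
The same bounds hold for columns.

**The truth is admissible.** Let $(u_0,v_0)=(u,v)/(1+\gamma)$. By symmetry, suppose it satisfies the first inequality in (4.1). Choose
$$
x=\sqrt{H_r},\qquad y=\min\big(u_0-x,\sqrt{H_c}\big)\ge0.
$$
Since $u_0\ge x+y$, we have $2xu_0-x^2\ge H_r+2xy$. We also have $2yv_0-y^2\ge H_c$. If $y=\sqrt{H_c}$, this follows from $v_0\ge\sqrt{H_c}$, and otherwise it is exactly (4.1). Therefore, for all $\alpha,\beta\in[0,1]$,
$$
2\alpha xu_0+2\beta yv_0\ge\alpha x^2+\beta y^2+2\alpha\beta xy+\alpha H_r+\beta H_c.
$$
By (S7), the true pair satisfies
$$
M(J,K)\ge\{1+\gamma-o(1)\}(\alpha H_r+\beta H_c)-o_P(gL)
$$
for all $J$ and $K$. For $\eta<\gamma$, it is thus admissible with probability tending to one. Under the hypothesis of (b), (S8) makes it strictly admissible.

**Admissible pairs have few false indices.** Take a candidate whose false sets $J=S\setminus S_0$ and $K=T\setminus T_0$ have $\alpha+\beta\ge\eta^4$. Put $H=\alpha H_r+\beta H_c\ge c\eta^4gL$.

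For fixed $(x,y)$, use (S6) with $w_{jk}=(x1_{j\in J}+y1_{k\in K})/\sqrt N$ on $S\times T$. Then $\sum w_{jk}^2\le\alpha x^2+\beta y^2+2\alpha\beta xy$. So the probability that $\mathcal E$ occurs and the expression in braces in (3.2) exceeds $(1+\eta)H-1$ is at most $\exp\{-(1+\eta)H+o(gL)\}$.

Round $x$ and $y$ independently and without bias to neighboring integers. This lowers the expression by at most $1/2$ on average, so it suffices to consider $O(gL)$ integer pairs. The number of candidates with given $|J|$ and $|K|$ is at most
$$
2^{g_r+g_c}\binom p{|J|}\binom q{|K|}\le e^{H+O(g)}.
$$
By a union bound, with probability tending to one, every admissible pair has false fraction $\alpha+\beta<\eta^4$. The selected pair is at least as large as the truth in the sense of Step 4, so its missed fraction is at most $\alpha+\beta$. This proves sufficiency in (a).

**Exact selection.** Apply (S6) with weight $\sqrt{(\log p)/g_c}$ on $\{j\}\times T_0$. With probability tending to one,
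$$
\max_{j\notin S_0}A(\{j\},T_0)\le(2+\eta)\sqrt{g_c\log p}.
$$
Next let $J$ consist of $m\le\eta^4g_r$ inactive rows, and let $K'$ be any set of at most $\min(Cm,g)$ columns. There are $e^{O(mL)}$ such pairs. The weights $\pm\eta^{-2}\sqrt{L/g}$ on $J\times K'$ have sum of squares $O(mL)$. By (S6), with probability tending to one, all such pairs satisfy
$$
|A(J,K')|\le C\eta^2m\sqrt{gL},
$$
where $C$ does not depend on $\eta$. The same bounds hold with rows and columns exchanged.

Suppose the strict algorithm returns $(S,T)$ with false sets $J,K$ that are not both empty, say with $\alpha\ge\beta$. Then $K$ and $T_0\setminus T$ have $O(|J|)$ elements, and
$$
A(J,T)=A(J,T_0)+A(J,K)-A(J,T_0\setminus T)\le(2+\eta+C\eta^2)|J|\sqrt{g_c\log p}.
$$
For small $\eta$, this contradicts strict admissibility. There are thus no false indices, and by maximality there are no missed ones. ∎

### S5. Necessity in Theorem 2(a)

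It suffices to argue along subsequences. We use priors with independent centered Gaussian entries. Given the design, a block $J\times K$ with entry variance $\nu$ adds to the covariance of the response vector the matrix
$$
F_{ii'}=\nu\,(X_{iJ}^\top X_{i'J})(Z_{iK}^\top Z_{i'K}).
$$

**Lemma S4.** *Suppose $|J|\asymp|K|\asymp g$ and $h'=\nu|J||K|=O(h)$. Under (B1)–(B3), $F\succeq\{h'-o_P(1)\}I$.*

*Proof.* This is immediate if $h\to0$, so suppose $nL=o(g^2)$. Condition on $Z$, and put $B_{ii'}=Z_{iK}^\top Z_{i'K}/|K|$. With probability tending to one, $\max_i|B_{ii}-1|=o(1)$ and $\|B\|_{\rm op}\le C(1+n/g)$.

Let $D_j=\operatorname{diag}(X_{1j},\ldots,X_{nj})$. Then $F/h'$ is the average over $j\in J$ of the independent positive semidefinite matrices $R_j=D_jBD_j$. Their mean is $\operatorname{diag}(B)$. Their second moment is diagonal, with entries $(B^2)_{ii}+2B_{ii}^2\le C(1+n/g)$. For $s>0$, we have $\mathbb Ee^{-sR_j}\preceq\exp(-s\mathbb ER_j+s^2\mathbb ER_j^2/2)$. The matrix Laplace transform bound (Tropp, 2012, Theorem 3.6) now gives
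$$
\Pr\big\{\lambda_{\min}(F/h')\le\min_iB_{ii}-z\big\}\le n\exp\{-cgz^2/(1+n/g)\},
$$
which tends to zero for every fixed $z>0$. ∎

**The least favorable profile.** Assume $u\ge v$, so that $h=g_ra^2$. Let $(u_1,v_1)=(1+\gamma)(u,v)$, which violates the first inequality in (4.1). There are $\alpha\in[0,1]$ and $y\in[0,u_1]$ such that
$$
\alpha u_1+(1-\alpha)y\ge v_1,\qquad\alpha u_1^2+(1-\alpha)y^2\le\alpha H_r+H_c.\tag{S9}
$$

Case I: If $u_1\le\sqrt{H_r}$, take $\alpha=1$ and $y=0$.

Case II: If $u_1\ge v_1+\sqrt{H_r}$, take $\alpha=0$ and $y=v_1<\sqrt{H_c}$.

Case III: Otherwise, take $y=u_1-\sqrt{H_r}$ and $\alpha=(v_1-y)/\sqrt{H_r}$. The first relation in (S9) is then an equality. The left side of the second equals $v_1^2-(v_1-y)^2+\alpha H_r$, which is less than $H_c+\alpha H_r$. Also, $y^2\le v_1^2-(v_1-y)^2<H_c$.

In every case $y\le\sqrt{H_c}$, and $u_1\le\sqrt{H_r}+\sqrt{H_c}$ whenever $\alpha>0$.

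Fix a small $\delta>0$. If $\alpha>0$, increase it by at most $2\delta$, so that $\alpha g_r$ is an integer and each of $\alpha$ and $1-\alpha$ is zero or at least $\delta$. Then (S9) persists, with an added $O(\delta gL)$ on the right of its second inequality.

Fix $(1-\alpha)g_r$ *known* rows and $\lceil\delta g_c\rceil$ known columns. Complete them to $g_r$ rows and $g_c$ columns by uniformly chosen *hidden* indices. On this support, define a profile $\phi$ as follows. Set $\phi_{jk}=u_1$ on hidden rows, and $\phi_{jk}=y$ where a known row meets a hidden column. On the known block, use the constant that makes every row average equal to $u_1$. By (S9), every column average is at least $v_1$. Draw the entries independently with variances
$$
\nu_{jk}=\frac{1+\delta}{1+\gamma}\cdot\frac{2\phi_{jk}}{n\sqrt N},\qquad\text{and take}\quad\sigma^2=1-\delta-(1+\delta)h>0.
$$
The expected squared row and column norms are at least $(1+\delta)a^2$ and $(1+\delta)b^2$. Each squared norm is a sum of at most two scaled chi-squared variables, each with at least $c\delta g$ degrees of freedom. Also, $\|\Theta_0\|_F^2+\sigma^2\to1-\delta$ in probability. The model therefore lies in $\mathcal P$ with probability tending to one.

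**The likelihood ratio.** Let $F_0$ be the covariance added by the known block. Let $F_1$ be that added by the other blocks, and let $h_1$ be their total variance. Given the design and the support, the responses have law $N(0,\Sigma_0+E)$, where
$$
\Sigma_0=(\sigma^2+h_1)I+F_0,\qquad E=F_1-h_1I.
$$
The reference law $N(0,\Sigma_0)$ does not involve the hidden indices. By Lemma S4, $\Sigma_0\succeq(1-2\delta)I$ and $E\succeq-o(1)I$, with probability tending to one.

For $i\ne i'$, we have $\mathbb EE_{ii'}^2=\sum'\nu_{jk}^2$, where the sum omits the known block. Hypercontractivity gives $\mathbb EE_{12}^4\le C(\mathbb EE_{12}^2)^2$, so the U-statistic $\sum_{i\ne i'}E_{ii'}^2$ has relative variance $O(1/n)$. The diagonal contributes $O_P(nh_1^2/g)=O_P(\sqrt{gL})$, because $h_1\le1$ and $\phi=O(\sqrt{gL})$ outside the known block. Consequently, with $H=\alpha H_r+H_c\asymp gL$,
$$
\tfrac14\|E\|_F^2\le\frac{1+O(\delta)}{(1+\gamma)^2}H+o_P(gL).
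$$

Let $\mu_i$ be the eigenvalues of $\Sigma_0^{-1/2}E\Sigma_0^{-1/2}$. Under the true support, the log-likelihood ratio against the reference law is distributed as
$$
\tfrac12\sum_i\{\mu_i\xi_i^2-\log(1+\mu_i)\},
$$
with independent standard normal $\xi_i$. As $\min_i\mu_i\ge-o(1)$, its conditional mean is at most $\{1+o(1)\}\sum_i\mu_i^2/4$. Its conditional variance is $\sum_i\mu_i^2/2$. For small $\delta$, it is therefore at most $H/(1+\gamma)$ with probability tending to one.

There are at least $\exp[\{1-O(\delta)\}H]$ equally likely supports. Any one output has loss at most $\delta$ for only $\exp\{O(\delta H)\}$ of them. Changing measure to the reference law, as in Verdú and Han (1994), shows that the average success probability of any selector satisfies
$$
\Pr(\ell\le\delta)\le o(1)+\exp\{H/(1+\gamma)-H+O(\delta H)\}.
$$
This tends to zero for small $\delta$. ∎

### S6. Necessity in Theorem 2(b)

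By part (a) and symmetry, we may assume that $(1+\gamma)(u,v)$ lies in $\mathcal D$ but violates the first inequality in (4.2). Then $n\ge cg^{3/2}L^{1/2}$, and Section S3 applies. For a small $\delta>0$, put
$$
m=\lfloor g_r/L\rfloor,\qquad\tau^2=1-2\delta,\qquad\omega=2(1-\delta)\big(\sqrt{\log p}+\sqrt{\log g_r}\big)/\sqrt{g_c}.
$$

Fix $g_c$ columns and $\lfloor g_r/2\rfloor$ background rows. Give this block independent, identically distributed Gaussian entries of total variance $(1+\delta)h$, and take $\sigma^2$ as in Section S5. Choose a uniform set $S$ of $m$ further rows, with coefficients $\tau\theta_j$, where the $\theta_j\sim N(0,\omega I/n)$ are independent. These rows add total variance $O(1/L)$. For small $\delta$, the model lies in $\mathcal P$ with probability tending to one.

By Lemma S4, the background and the error together have conditional covariance at least $\tau^2I$, with probability tending to one. The excess over $\tau^2I$ can be simulated from the design. It therefore suffices to show that no randomized selector recovers $S$ from the design and
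$$
Y^\circ=e+\sum_{j\in S}D_j\mathbf Z\theta_j,\qquad e\sim N(0,I_n),
$$
where $\mathbf Z$ is the $n\times g_c$ matrix of active auxiliary predictors. From now on, row indices exclude the background.

**Exchanging one row.** Let $f_j$ be the density of $e+D_j\mathbf Z\theta$ given the design, with $\theta\sim N(0,\omega I/n)$. For $j\in S$, put $r_j=e+D_j\mathbf Z\theta_j$, and define
$$
\Lambda=\sum_{j\in S}\sum_{j'\notin S}f_{j'}(r_j)/f_j(r_j).
$$
Conditioning on the other coefficient rows and changing measure gives
$$
\mathbb E_S\big[1\{\widehat S=S\}f_{j'}(r_j)/f_j(r_j)\big]=\Pr\nolimits_{S\setminus\{j\}\cup\{j'\}}(\widehat S=S).
$$
Sum over $j$ and $j'$, and average over $S$. Under each law the events on the right are disjoint, so $\mathbb E[1\{\widehat S=S\}\Lambda]\le1$. It remains to prove that $\Lambda\to\infty$ in probability.

Let $w_j(r)=n^{-1/2}\mathbf Z^\top D_jr$ and $B_j=\mathbf Z^\top D_j^2\mathbf Z/n$. Up to a term that does not depend on $j$,
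$$
\log f_j(r)=\tfrac\omega2\,w_j(r)^\top(I+\omega B_j)^{-1}w_j(r)-\tfrac12\log\det(I+\omega B_j).
$$
With probability tending to one, all $B_j$ are regular by (S4), and then the log-determinant is $g_c\log(1+\omega)+o(1)$. Moreover, $\max_{i,j}X_{ij}^2=O_P(L)$. Bernstein's inequality given $X$, with a net argument, thus yields $\max_j\|B_j-I\|_{\rm op}=O_P(\sqrt{gL/n})=o_P(1)$. Since $\omega^2g\asymp L$,
$$
\log\frac{f_{j'}(r)}{f_j(r)}=\frac{\omega}{2(1+\omega)}\big\{\|w_{j'}(r)\|^2-\|w_j(r)\|^2\big\}+o_P(L),\tag{S10}
$$
whenever both squared norms are $O(g)$.

By Lemma S3, uniformly in $j\in S$,
$$
\|w_j(r_j)\|^2=\|w_j(e)\|^2+\{1+o_P(1)\}\omega g_c.
$$
Given $(e,\mathbf Z)$, the vectors $w_j(e)$ are independent Gaussian vectors, whose common covariance is regular with probability tending to one. As $\log m=\log g_r-o(L)$, Lemma S2 provides $j\in S$ with
$$
\|w_j(r_j)\|^2=g_c+\omega g_c-2\sqrt{g_c\log g_r}+o_P(\sqrt{gL}).
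$$

This choice of $j$ does not depend on the inactive predictors. Given everything else, the vectors $w_{j'}(r_j)$ for $j'\notin S$ are independent Gaussian vectors. Their covariance is regular with probability tending to one, by (S4), (S5) and $g\max_j\|\theta_j\|^2=O_P(1)$. Hence some $j'\notin S$ has
$$
\|w_{j'}(r_j)\|^2=g_c+2\sqrt{g_c\log p}+o_P(\sqrt{gL}).
$$
By the choice of $\omega$, the second squared norm exceeds the first by at least $c\delta\sqrt{gL}$. Then (S10) gives $\log\Lambda\ge c\delta L$ with probability tending to one. ∎

### S7. Remaining proofs

**Corollary 1.** Here $u=v=nh/(2g)$, so (4.1) and (4.2) reduce to $n\ge n^*$. Conditions (B2) and (B3) hold when $n\asymp n^*$. Other sample sizes follow because a selector may discard subjects.

For estimation, fix the support and give it independent, identically distributed Gaussian entries. Take their total variance $h'\in(h,1)$, and take $\sigma^2<1-h'$. The model lies in $\mathcal P$ with probability tending to one. The null space of the restricted design has dimension at least $g^2-n$. Given the data, the projection of $\Theta_0$ on this space keeps its centered Gaussian prior law. Anderson's inequality and chi-squared concentration give $\|\widehat\Theta-\Theta_0\|_F^2\ge h'-o_P(1)$, whereas $\|\Theta_0\|_F^2=h'+o_P(1)$. ∎

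**Proposition 1.** Let $\mathbf X$ and $\mathbf Z$ be the full design matrices, and let $r$ be the residual vector divided by $n$. Put $B=\mathbf X^\top\operatorname{diag}(r)\mathbf Z$, $\mu_r=\lambda_r\sqrt q$ and $\mu_c=\lambda_c\sqrt p$. At a minimizer, $B$ is a subgradient of the penalty, so $\|B\|_F\le\mu_r\sqrt p+\mu_c\sqrt q$. Gaussian singular value bounds give $\|B\|_F\ge\sqrt{pq}\,\|r\|/4$ for all $r$.

Let the minimizer have row and column supports $S$ and $T$, each of size at most $s$, and a nonzero entry $(j,k)$ with $k\ge2$. Take inner products of the subgradient equation with its $j$th row and its $k$th column. This gives $\|B_{jT}\|\ge\mu_r$ and $\|B_{Sk}\|\ge\mu_c$, so in particular $r\ne0$.

With probability tending to one, all design entries are $O(\sqrt L)$, and for every $s$, any $s$ design columns have operator norm $O(\sqrt{n+sL})$. Hence $\mu_r,\mu_c\le C\sqrt{(n+sL)L}\,\|r\|$. Combining the bounds yields $\min(p,q)\le C(n+sL)L$, which proves the claim. ∎

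**Proposition 2.** Let $\mathsf h_k$ be the normalized Hermite polynomials, and put
$$
c_{kl}=\mathbb E\big(\mathbb E[\mathsf h_k(s^\top X)\mathsf h_l(t^\top Z)\mid Y]^2\big)\le1.
$$
Changing the signs of both predictor vectors shows that $c_{kl}=0$ when $k+l$ is odd. For an independent copy $(s',t')$, the squared norm of the degree-$D$ projection of the likelihood ratio is
$$
\mathbb E\sum_{\sum_i(k_i+l_i)\le D}\ \prod_{i=1}^nc_{k_il_i}(s^\top s')^{k_i}(t^\top t')^{l_i}.
$$
At most $(3n)^m$ nonzero terms have total degree $2m$, since each such index is a sum of $m$ indices of degree two on a single subject. The overlap of two random supports has $j$th factorial moment at most $(g^2/p)^j\le1$, so its $2m$th moment is at most $(2m)^{2m}$. The squared norm is therefore at most
$$
1+2\sum_{m\ge1}(3nD^2/g^2)^m=1+o(1).
$$
Cauchy–Schwarz completes the proof. ∎
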